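\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\begin{document}

\title{\bfseries A Short Proof of Consensus via Covert Noise in Divisive Hegselmann-Krause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak disturbance of one individual can unite a divided group. Su, Chen and Yu proved this for the Hegselmann-Krause (HK) model on the real line with $n$ agents and confidence threshold $\epsilon$. Suppose that the opinions start in clusters more than $\epsilon$ apart, and that one agent of the lowest cluster receives independent noises uniform on $[-\delta_1,\delta_2]$, where $0\le\delta_1\le\delta_2$ and $0<\delta_2\le\epsilon/(2n)$. Then almost surely all opinions are within $\delta_2$ of each other from some time on. We give a short proof of this theorem, in which the merging of two clusters follows from one estimate and randomness serves only to make the partial sums of the noise unbounded above. Under the same conditions, we deduce that a fixed leader placed more than $\epsilon$ above the group brings all opinions within $2\delta_2$ of its own in finite time. An example with nonnegative noise shows that the order $\epsilon/n$ in the theorem cannot be improved.
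\end{abstract}

\textbf{Keywords}: Hegselmann-Krause model, noise-induced consensus, pathwise analysis, opinion dynamics, multi-agent systems

\section{Introduction}

Bounded confidence models are a standard tool for studying how agreement and disagreement arise in a society. In the Hegselmann-Krause (HK) model \cite{Krause2000,HK2002}, every agent repeatedly moves to the mean of the opinions within distance $\epsilon$ of its own. The process stops after finitely many steps, leaving clusters that are more than $\epsilon$ apart \cite{Blondel2009}. When several clusters remain, it is natural to ask how small an intervention is enough to unite them.

Simulations suggested that random noise can help opinions to gather \cite{Mas2010,Pineda2013}. In \cite{SCH2017}, this was proved for the HK model on a bounded interval with noise on every agent. Su, Chen and Yu \cite{SCY} then treated a divided group on the whole real line. They showed that it suffices to disturb one agent of the lowest cluster, by uniform noise with nonnegative mean and strength at most $\epsilon/(2n)$. Two later works allow stronger noise in different settings. In \cite{SCYC2022}, any nonempty set of agents may be disturbed, but the opinions are confined to $[0,1]$ and the noise takes both signs. In \cite{SGCC}, the opinions range over the real line, but all agents are disturbed. Both construct favorable noise protocols and bound their probability from below. Neither contains the theorem of \cite{SCY}, and the original proof is the only one known to us.

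In this paper, we give a simpler proof of that theorem under its original hypotheses. We keep the outline of \cite{SCY}: the lowest cluster performs a random walk until it meets the next one, and then the two merge. Most of the work in \cite{SCY} lies in the merger, where the new opinions of three kinds of agents are computed and compared. We show that none of them has to be computed. At the moment of contact the noisy agent is a neighbor of every member of both clusters, and this confines all their averages to one short interval. The device behind this step is classical: a common neighbor draws averages together (see, e.g., \cite{Krause2000}), and a similar factor $1-1/n$ appears in \cite[Lemmas 3.1 and 3.4]{BS2015}. The only outside results we use are the central limit theorem and Kolmogorov's zero-one law.

Section \ref{formulation} sets up the model. Section \ref{consensus}, with a textbook lemma proved in the Appendix, contains the whole proof of the main theorem. Two supplements follow: Section \ref{leader} derives the leader theorem of \cite{SCY} in a finite-time form, and Section \ref{order} discusses the order of the noise strength. Section \ref{conclusions} concludes. Comparisons with \cite{SCY} refer to its arXiv version.

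\section{Preliminaries and Formulation}\label{formulation}

Let $\V=\{1,\ldots,n\}$ be the set of agents, $x_i(t)\in\mathbb{R}$ the opinion of agent $i$ at time $t$, and $\epsilon>0$ the confidence threshold. The neighbor set of $i$ and its local average are
\begin{equation}\label{average}
\begin{split}
 \N_i(t)&=\{j\in\V:\ |x_j(t)-x_i(t)|\le\epsilon\},\\
 y_i(t+1)&=\frac{1}{|\N_i(t)|}\sum_{j\in\N_i(t)}x_j(t).
\end{split}
\end{equation}
Each agent adopts its local average, after which agent 1 alone is disturbed:
\begin{equation}\label{model}
 x_i(t)=y_i(t)+I_{\{i=1\}}\xi(t).
\end{equation}
Here $I$ denotes the indicator function, and we put $y(0)=x(0)$ and $\xi(0)=0$. The noises $\xi(1),\xi(2),\ldots$ are independent, each with the uniform law on
\begin{equation}\label{noise}
 [-\delta_1,\delta_2],\qquad 0\le\delta_1\le\delta_2.
\end{equation}

\begin{defn}
A vector $y\in\mathbb{R}^n$ is \emph{separated} if $y_1=\min_i y_i$ and any two coordinates are either equal or more than $\epsilon$ apart. Its \emph{clusters} are the maximal sets of agents with a common value. The system is \emph{divisive} if $x(0)$ is separated and has $N_c\ge2$ clusters, whose values we denote by $x_1^*<\cdots<x_{N_c}^*$.
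\end{defn}

\begin{defn}
Let $d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|$. The system \emph{reaches $\phi$-consensus in finite time} if $d_\V(t)\le\phi$ for all sufficiently large $t$.
\end{defn}

This is the setting of \cite{SCY}, with each update split into averaging and disturbance.

\section{$\phi$-consensus under weak noise}\label{consensus}

This section proves the main theorem, which is Theorem 3.1 of \cite{SCY}.

\begin{thm}\label{main}
For any $\epsilon>0$ and $0<\delta_2\le\epsilon/(2n)$, the divisive system (\ref{average})-(\ref{noise}) almost surely (a.s.) reaches $\delta_2$-consensus in finite time.
\end{thm}

The proof rests on two lemmas. The first is a standard property of random walks and is proved in the Appendix. The second involves no probability.

\begin{lem}\label{walk}
If $0<\delta_2\le\epsilon/(2n)$, then the noises (\ref{noise}) a.s.\ satisfy
\begin{equation}\label{path}
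 \sup_t|\xi(t)|\le\delta_2\le\frac{\epsilon}{2n},\qquad \sup_t\sum_{r=1}^{t}\xi(r)=\infty.
\end{equation}
\end{lem}

\begin{lem}\label{merge}
Let $\{\xi(t)\}$ be any real sequence satisfying (\ref{path}). If $y(s)$ is separated with $k\ge2$ clusters, then for some $s'>s$, $y(s')$ is separated with $k-1$ clusters.
\end{lem}

\begin{proof}
Let $C\ni1$ and $C'$ be the two lowest clusters of $y(s)$, let $q$ be the value of $C'$, and put $U=C\cup C'$. Any other clusters lie above $q+\epsilon$. They neither move nor influence $U$ while the opinions in $U$ are at most $q$, as will be the case at every step below.

\emph{Approach.} Suppose that in $y(t)$ the set $C'$ has the value $q$ and $C$ has a common value $p<q-\epsilon$, as holds for $t=s$. If also $x_1(t)<q-\epsilon$, then $C$ and $C'$ each average among themselves. So $y(t+1)$ has the same form, with $p$ replaced by the mean $p+\xi(t)/|C|<q-\epsilon$. This cannot go on forever, since the partial sums of $\xi$ are unbounded above. Hence we reach a time $t$ at which $y(t)$ has this form and
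\[
 p<q-\epsilon\le x_1(t)\le p+\delta_2<q .
\]

\emph{Merger.} At this time all opinions in $U$ lie in $[p,\,x_1(t)+\epsilon]$, and every $i\in U$ has agent 1 as a neighbor. Thus $x_1(t)$ has weight at least $1/n$ in the local average of $i$. Since $\epsilon/n\ge2\delta_2$,
\begin{equation}\label{key}
 p\ \le\ y_i(t+1)\ \le\ x_1(t)+\Big(1-\frac1n\Big)\epsilon\ \le\ p+\epsilon-\delta_2,\qquad i\in U.
\end{equation}
The noise now moves a single agent by at most $\delta_2$. So the opinions $x_i(t+1)$, $i\in U$, are within $\epsilon$ of each other and are at most $p+\epsilon<q$. Therefore in $y(t+2)$ all of $U$ has one common value below $q$, and we take $s'=t+2$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.}
By Lemma \ref{walk}, we may fix a noise sequence satisfying (\ref{path}). Applying Lemma \ref{merge} $N_c-1$ times gives a time $t$ at which all coordinates of $y(t)$ are equal. At any such time $d_\V(t)=|\xi(t)|\le\delta_2\le\epsilon$, so all coordinates of $y(t+1)$ are equal too. The conclusion follows by induction. \hfill$\Box$

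\begin{rem}
Estimate (\ref{key}) takes the place of the three update computations and two difference estimates in \cite[(3.4)-(3.8)]{SCY}, together with the lemma on monotone averages and the inequality between cluster sizes that they use. It also shows that agent 1 cannot touch a third cluster during a merger, a point that is needed for the induction and is left implicit in \cite{SCY}. Since the argument follows one fixed noise sequence, the process never has to be restarted at a stopping time, and the conclusion holds for every deterministic input satisfying (\ref{path}).
\end{rem}

\section{Soft control by a leader}\label{leader}

The previous section unites the group but does not prescribe where it ends up. Following \cite{SCY}, we add a leader whose opinion is always
\begin{equation}\label{leadervalue}
 A>x_{N_c}^*+\epsilon .
\end{equation}
An agent of $\V$ includes the leader in its average (\ref{average}) whenever its opinion is within $\epsilon$ of $A$. Theorem 4.1 of \cite{SCY} bounds the upper limit of $\max_i|x_i(t)-A|$ by $2\delta_2$. We show that the bound holds from a finite time on.

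\begin{thm}\label{leaderthm}
Under the conditions of Theorem \ref{main} and with the leader (\ref{leadervalue}), a.s.\ $\max_{i\in\V}|x_i(t)-A|\le2\delta_2$ for all sufficiently large $t$.
\end{thm}

\begin{proof}
Fix a noise sequence satisfying (\ref{path}), let $m(t)=\frac1n\sum_{i\in\V}x_i(t)$, and note that $\delta_2\le\epsilon/4$. In each application of Lemma \ref{merge} we have $q\le x_{N_c}^*$, so the leader lies above $q+\epsilon$ and plays no part. Hence at some time $s$ all $y_i(s)$ have a common value below $x_{N_c}^*$. In particular, $d_\V(s)\le\epsilon$ and $m(s)<A-\delta_2$.

Whenever $d_\V(t)\le\epsilon$, we have
\begin{equation}\label{pull}
 y_i(t+1)=m(t)+\frac{A-m(t)}{n+1}\,I_{\{|x_i(t)-A|\le\epsilon\}},\qquad i\in\V.
\end{equation}
If any of the indicators equals 1, then $|A-m(t)|\le2\epsilon$. So in all cases $d_\V(t+1)\le2\epsilon/3+\delta_2\le\epsilon$, and (\ref{pull}) holds for every $t\ge s$.

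While $m(t)<A-\delta_2$, (\ref{pull}) gives
\[
 m(t)+\xi(t+1)/n\le m(t+1)\le A+\delta_2 .
\]
By (\ref{path}), there is therefore a time $t>s$ with $|m(t)-A|\le\delta_2$. By (\ref{pull}), the bound $\max_i|y_i(r)-A|\le\delta_2$ then holds at $r=t+1$. Whenever it holds, $\max_i|x_i(r)-A|\le2\delta_2\le\epsilon$, so every agent sees the leader and
\[
 |y_i(r+1)-A|=\frac{1}{n+1}\Big|\sum_{j\in\V}\big(y_j(r)-A\big)+\xi(r)\Big|\le\delta_2 .
\]
Induction on $r$ finishes the proof.
\end{proof}

\section{Order of the noise strength}\label{order}

The factor $1/n$ in the hypothesis of Theorem \ref{main} is used only in (\ref{key}). It was conjectured in \cite{SCY} that the theorem extends to all $0<\delta_2\le\epsilon$. For the full class of noises (\ref{noise}) this is not so, and a bound of order $\epsilon/n$ is necessary.

\begin{prop}\label{example}
Let $n\ge4$, $\delta_1=0$ and $2\epsilon/(n-1)<\delta_2\le\epsilon$. Then there is a divisive system (\ref{average})-(\ref{noise}) for which, with positive probability, $d_\V(t)>\epsilon$ for all $t\ge2$.
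\end{prop}

\begin{proof}
Start agents 1 and 2 at $0$ and the others at $\epsilon+u$, where $0<u<\delta_2$. Consider the event $\xi(1),\xi(2)\in[u,\delta_2]$, which has positive probability. On this event, at time 1 agent 1 is a neighbor of everyone, while $\N_2(1)=\{1,2\}$. Writing $w=(n-2)(\epsilon+u)+\xi(1)$, we get
\[
 x_1(2)=\frac{w}{n}+\xi(2),\qquad x_2(2)=\frac{\xi(1)}{2},\qquad x_i(2)=\frac{w}{n-1}\quad(i\ge3).
\]
As $u\uparrow\delta_2$, uniformly on the event,
\begin{align*}
 x_1(2)-x_2(2)&\to\epsilon+\frac{\delta_2}{2}+\frac{(n-1)\delta_2-2\epsilon}{n}>\epsilon,\\
 x_i(2)-x_2(2)&\to\epsilon+\frac{\delta_2}{2}-\frac{\epsilon}{n-1}>\epsilon\qquad(i\ge3).
\end{align*}
So for $u$ close to $\delta_2$, all other agents are more than $\epsilon$ above agent 2 at time 2. Averaging among themselves and adding nonnegative noise cannot lower their minimum. Hence agent 2 stays isolated forever.
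\end{proof}

\begin{rem}
The example relies on the sign of the noise. It does not decide the conjecture in the neutral case $\delta_1=\delta_2$.
\end{rem}

\section{Conclusions}\label{conclusions}

We have reduced the consensus theorem of \cite{SCY} to the unboundedness of a random walk and the single estimate (\ref{key}). The same pathwise argument leads to a finite-time form of the leader theorem, and for nonnegative noise the strength $\epsilon/(2n)$ is optimal up to a constant factor. The separate estimates of expected stopping times in \cite{SCY} have not been treated here.

\appendix
\section{Proof of Lemma \ref{walk}}

\begin{proof}
The first part of (\ref{path}) follows from $\delta_1\le\delta_2$. Let $S_t=\sum_{r=1}^t\xi(r)$. The noises are i.i.d.\ with nonnegative mean and finite positive variance, so the central limit theorem gives
\[
 P\{\sup_tS_t=\infty\}\ge P\{S_t\ge\sqrt t\ \text{infinitely often}\}\ge\limsup_{t\to\infty}P\{S_t\ge\sqrt t\}>0 .
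\]
Since $\{\sup_tS_t=\infty\}$ is a tail event, its probability is 1 by Kolmogorov's zero-one law.
\end{proof}

\end{document}
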